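\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,booktabs}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\lock}{\texttt{lock}}
\newcommand{\unlock}{\texttt{unlock}}
\newcommand{\MUTEX}{\textsc{mutex}}
\newcommand{\FLAG}{\mathrm{FLAG}}
\newcommand{\GATE}{\mathrm{GATE}}
\newcommand{\fn}[1]{\texttt{#1}}
\newcommand{\var}[1]{\mathit{#1}}

\begin{document}

\title{On the Space Cost of Liveness:\\ Fair Mutual Exclusion Takes Exactly $n+1$ Atomic Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burns and Lynch showed that deadlock-free mutual exclusion for $n$ processes takes exactly $n$ shared read/write bits. For starvation-freedom and stronger properties, the protocols known to us use about $2n$ bits or more.

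We determine the exact number for deterministic processes, atomic multi-writer bits and a terminating \unlock: it is $n+1$, for every $n\geq 2$. First, we give a protocol with $n+1$ bits that is first-come-first-served and in which a process is bypassed at most $n$ times after the first instruction of its \lock. Second, we prove that $n$ bits do not suffice even for starvation-freedom, however much local memory the processes have. Hence all the notions of bounded bypass of van Glabbeek, Gorla and Spronck cost exactly one bit more than deadlock-freedom.

Finally, we examine the two hardware assumptions. With single-writer bits, starvation-freedom needs at least $2n-1$ bits. With safe multi-writer bits, even intermittent bounded bypass needs at least $(4n-2)/3$ bits, for protocols that, like ours, have a wait-free \unlock\ and keep no local information between passages.
\end{abstract}

\section{The Space Cost of the {\MUTEX} Problem}

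In the mutual exclusion ({\MUTEX}) problem \cite{Dijk65}, $n\geq2$ reliable and asynchronous processes, named $0,\dots,n-1$, communicate by reading and writing shared registers. An \emph{idle} process may at any time begin a \emph{passage}: it runs \lock, executes its critical section, runs \unlock, and is idle again. Two processes must never be in their critical sections together.

Protocols differ in the liveness they offer. Under \emph{deadlock-freedom}, some process enters its critical section whenever some process is in its \lock. Under \emph{starvation-freedom}, every \lock\ terminates. Van Glabbeek, Gorla and Spronck \cite{GGS} recently made a stronger property precise.

\begin{definition}
A starvation-free protocol has \emph{bounded bypass} with bound $f(n)$ if at most $f(n)$ other invocations of \lock\ terminate between the completion of the first instruction of a \lock\ and the termination of that \lock.
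\end{definition}

They also place two properties strictly between this one and starvation-freedom. \emph{Post-doorway} bounded bypass starts counting after the \emph{doorway}, an initial part of \lock\ with a bounded number of operations. \emph{Intermittent} bounded bypass disregards the bypasses that occur during a bounded number of writes. The other classical fairness requirement is due to Lamport \cite{Lam74}.

\begin{definition}
A passage \emph{precedes} another if it completes its doorway before the other executes its first instruction. A starvation-free protocol is \emph{first-come-first-served} (FCFS) if no passage enters the critical section ahead of one that precedes it.
\end{definition}

How much shared memory does each of these properties cost? For deadlock-freedom, $n$ bits are necessary and sufficient \cite{BL93,Lam86}. For starvation-freedom, Peterson's protocol for two processes uses three bits \cite{Pet81}. For $n$ processes there are protocols with a four-valued register per process \cite{Pet83} and with three bits per process \cite{Lam86}. FCFS has been obtained with five bits per process \cite{LH91} and with four \cite{Ara13}. Bar-David's transformation, which \cite{GGS} shows to give a quadratic bypass bound, leads to $2n+\lceil\log_2 n\rceil$ bits. Tight bounds are known for the related $\ell$-exclusion problem with single-writer bits \cite{Tau11}. To our knowledge, however, a factor of two has remained between the upper and lower bounds for fair mutual exclusion.

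We close this gap for atomic bits. Table~\ref{tab} lists the results. Several of the protocols above tolerate non-atomic registers or failures, which ours does not. Section~\ref{sec:safe} shows that, for protocols of its kind, the reliance on more than safe bits cannot be avoided.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Bits & Property & Necessary & Sufficient\\
\midrule
atomic & deadlock-freedom & $n$ \cite{BL93} & $n$ \cite{BL93,Lam86}\\
atomic & starvation-freedom, each & $n+1$ (Thm.~\ref{thm:lower}) & $n+1$ (Thm.~\ref{thm:upper})\\
 & bounded bypass, FCFS & & \\
single-writer & starvation-freedom & $2n-1$ (Cor.~\ref{cor:sw}) & \\
safe$^*$ & intermittent bounded bypass & $(4n-2)/3$ (Thm.~\ref{thm:safe}) & $2n+\lceil\log_2n\rceil$ \cite{GGS}\\
\bottomrule
\end{tabular}
\caption{Numbers of shared bits. The row marked $*$ concerns memoryless protocols with a wait-free \unlock.}
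\label{tab}
\end{table}

\section{Assumptions on the Hardware and the Processes}

The shared memory consists of bits with given initial values. Unless stated otherwise, every process may read and write every bit. There are no other operations, and an instruction accesses at most one bit. In Sections~\ref{sec:alg} and~\ref{sec:lower} the bits are \emph{atomic}, so we treat each operation as one instantaneous step. A \emph{configuration} consists of the values of the bits and the local states of the processes.

Processes are deterministic, except that an idle process chooses whether to start a passage. An execution is \emph{fair} if every process either stays idle from some point on or takes infinitely many steps. Leaving the critical section is a step. Liveness properties refer to fair executions, and we always require that every \unlock\ terminates in them.

A protocol is \emph{memoryless} if each process has only one idle state. Its \unlock\ is \emph{wait-free} if it ends within a bounded number of its own steps, whatever the other processes do. The protocol of Section~\ref{sec:alg} has both properties. The lower bound of Section~\ref{sec:lower} assumes neither, and allows infinitely many local states.

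\section{On Achieving Fairness with One Extra Bit}\label{sec:alg}

In the $n$-bit protocol of \cite{BL93,Lam86}, a process that gives way lowers its own flag. It then looks idle, and so it may starve. In Algorithms~\ref{alg:main} and~\ref{alg:meet}, the flag is lowered by a competitor instead. We call this a \emph{ping}. The owner answers by raising its flag again, after which the competitor knows both that the owner is waiting and that it has given way. The extra bit, $\GATE$, ensures that a process in its critical section is never pinged.

The smallest waiting process pings all the others, closes the gate and becomes the \emph{chair} of a meeting. In the meeting, pings serve as a clock and the chair's flag serves as a data line. The chair collects what the others have observed, computes a queue, and tells each process its rank in it. Thus the queue is stored in local memories only.

Keeping the queue with the waiting processes and sending it through a small shared variable is an idea from the test-and-set setting \cite{CH79,BJLFP82}. Closing a door behind a group of processes appears in \cite{Szy88}. The difficulty here is to obtain a private channel from reads and writes without spending a second bit per process.

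\begin{algorithm}[t]
\caption{The protocol for process $i$. All shared bits are initially 0. Each passage starts with the local values $\var{rank}=\bot$, $\var{log}=\emptyset$ and $\var{cnt}=0$.}
\label{alg:main}
\begin{algorithmic}[1]
\Statex $\lock(i):=$
\State $\FLAG[i]\gets1$ \Comment{arrival}
\State $g\gets\GATE$; \ $\var{seen}\gets\fn{scan}(n)$ \Comment{the doorway ends here}
\Loop
  \If{$\FLAG[i]=0$}
    \State \textbf{if} $\var{rank}=0$ \textbf{then return else} \fn{answer}()
  \ElsIf{$\fn{scan}(i)=\emptyset$ and, after that, $\GATE=0$} \Comment{guard}
    \State \textbf{if} \fn{attempt}() \textbf{then} \fn{meet}()
  \EndIf
\EndLoop
\Statex
\Statex $\unlock(i):=$
\State $\GATE\gets0$
\Statex
\Statex $\fn{attempt}():=$
\For{two passes}
  \State $K\gets\{i\}$
  \For{$x=i+1,\dots,n-1$}
    \If{$\FLAG[x]=1$}
      \State \textbf{if not} $\fn{check}(x)$ \textbf{then return} false
      \State $\fn{ping}(x)$; \ $K\gets K\cup\{x\}$
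    \EndIf
  \EndFor
\EndFor
\State \textbf{if not} $\fn{check}(n)$ \textbf{then return} false
\State $\GATE\gets1$
\State \textbf{if} $\fn{scan}(n)=K$ \textbf{then return} true
\State $\GATE\gets0$; \ \textbf{return} false
\Statex
\Statex $\fn{check}(x):=$
\State \textbf{if} $\fn{scan}(x)\neq K$ \textbf{then return} false
\State $\var{log}\gets\var{log}\cup\{(a,x)\mid a<x,\ a\notin K\}$; \ \textbf{return} true
\Statex
\Statex $\fn{scan}(x):=$
\State read $\FLAG[x-1],\dots,\FLAG[0]$ in this order
\State \textbf{return} the set of indices at which 1 was read
\Statex
\Statex $\fn{ping}(x):=$
\State $\FLAG[x]\gets0$; \ \textbf{await} $\FLAG[x]=1$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Answering and chairing, for process $i$. The \emph{record} of a process is $(\var{rank},g,\var{seen},\var{log})$. Records and ranks are encoded as bit strings of fixed lengths.}
\label{alg:meet}
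\begin{algorithmic}[1]
\Statex $\fn{answer}():=$
\State $s\gets\fn{scan}(i)$
\State \textbf{if} $\GATE=0$ \textbf{then} $(\var{chair},\var{cnt})\gets(\min s,0)$ \textbf{else} $\var{cnt}\gets\var{cnt}+1$
\State $\FLAG[i]\gets1$
\If{$\var{cnt}=2n^2$}
  \For{each bit $b$ of the record of $i$}
    \State \textbf{await} $\FLAG[i]=0$; \ $\FLAG[\var{chair}]\gets b$; \ $\FLAG[i]\gets1$
  \EndFor
  \For{each bit of the new value of $\var{rank}$}
    \State \textbf{await} $\FLAG[i]=0$; \ read the bit from $\FLAG[\var{chair}]$; \ $\FLAG[i]\gets1$
  \EndFor
  \State $\var{cnt}\gets0$; \ $\var{log}\gets\emptyset$
\EndIf
\Statex
\Statex $\fn{meet}():=$
\For{$x\in K\setminus\{i\}$}
  \State execute $\fn{ping}(x)$ exactly $2n^2$ times
  \For{each bit of the record of $x$}
    \State $\fn{ping}(x)$; \ read the bit from $\FLAG[i]$
  \EndFor
\EndFor
\State compute the queue (Definition~\ref{df:queue}), and let $w$ be its head
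\For{$x\in K\setminus\{i\}$ and each bit $b$ of the position of $x$}
  \State $\FLAG[i]\gets b$; \ $\fn{ping}(x)$
\EndFor
\State $\var{rank}\gets$ the position of $i$; \ $\var{cnt}\gets0$; \ $\var{log}\gets\emptyset$
\State $\FLAG[i]\gets1$; \ $\FLAG[w]\gets0$
\end{algorithmic}
\end{algorithm}

\begin{definition}\label{df:queue}
Given the records of the processes in $K$, let $\Lambda$ be the union of their logs. A process $a\in K$ is \emph{old} if $\var{rank}_a\neq\bot$. Otherwise it is \emph{early} if $g_a=1$ and $(a,n)\notin\Lambda$, and \emph{late} if not. For $a<x$, write $a\lhd x$ if $x\notin\var{seen}_a$ and $(a,x)\notin\Lambda$.

The \emph{queue} lists the old processes by increasing rank, then the early ones, then the late ones. Each of the last two groups is ordered by inserting its members from the largest to the smallest: $a$ goes immediately before the first $x$ of the group with $a\lhd x$, or at the end of the group if there is none. Positions are numbered from 0.
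\end{definition}

\subsection{Elections and Meetings}

In this section, local computation is regarded as part of the preceding shared operation. A process is \emph{waiting} from its arrival until its \lock\ returns. A configuration is \emph{quiet} if
\begin{itemize}
\item $\GATE=0$, and the raised flags are exactly those of the waiting processes;
\item every process is idle, or in its \lock\ but outside \fn{attempt}, \fn{answer} and \fn{meet};
\item every waiting process has $\var{cnt}=0$, $\var{log}=\emptyset$ and $\var{rank}\neq0$.
\end{itemize}
The initial configuration is quiet. An \emph{election} starts in a quiet configuration and lasts until an attempt returns true or some $\var{cnt}$ reaches $2n^2$. We shall see that the latter cannot happen first.

During an election no process stops waiting, and only its owner raises a flag. If the flag of a waiting process $x$ is 0, then its last writer is a smaller waiting process that is still inside $\fn{ping}(x)$.

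\begin{lemma}\label{lem:scan}
If $\fn{scan}(x)$ is executed within an election, and $j<x$ is waiting when it starts, then its result has an element $\leq j$.
\end{lemma}
\begin{proof}
By induction on $j$. If $\FLAG[j]$ is read as 0, then some $j'<j$ is waiting at that moment, and the rest of the scan is a $\fn{scan}(j)$.
\end{proof}

Call an attempt \emph{live} if no smaller process is waiting when it starts. By Lemma~\ref{lem:scan}, any other attempt fails its first check, and so writes nothing. An attempt is \emph{at} $x$ while it executes iteration $x$ of the inner loop. It has \emph{passed} $x$ once it has completed that iteration in its first pass.

\begin{lemma}\label{lem:apart}
Suppose that, at some time in an election, distinct processes $y$ and $u$ are both in live attempts. Then:
\begin{enumerate}
\item[(a)] if $y<u$, then $y$ has not passed $u$;
\item[(b)] if $y$ is at $x$ or has passed $x$, then $u$ is not at $x$;
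\item[(c)] they have not both completed their first pass.
\end{enumerate}
\end{lemma}
\begin{proof}
If (b) or (c) fails, the smaller of the two processes has passed the larger. So consider the first time at which (a) fails.

The attempt of $u$ is live, so it started before $y$ arrived. Hence (a) fails because $y$ completes iteration $u$, and $u$ has answered no ping since $y$ arrived. A $\fn{ping}(u)$ by $y$ could therefore not have terminated, so $y$ skipped $u$ after reading $\FLAG[u]=0$. When $y$ was about to do this read, another process was inside $\fn{ping}(u)$. Thus (b), and with it (a), failed earlier.
\end{proof}

\begin{corollary}\label{cor:live}
Within an election, a live attempt of $y$ has the following properties.
\begin{enumerate}
\item[(a)] If $y$ is at $x$ or has passed $x$, and is not inside $\fn{ping}(x)$, then $\FLAG[x]=1$ exactly if $x$ is waiting. Each completed $\fn{ping}(x)$ encloses exactly one \fn{answer} by $x$.
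\item[(b)] $\GATE=0$ throughout the second pass.
\item[(c)] If a $\fn{scan}(x)$ returns $K$, then $K$ contains every $a<x$ that was waiting when this scan started. All processes in $K$ have completed their doorways.
\item[(d)] The attempt returns false only if some process arrives during it.
\end{enumerate}
\end{corollary}
\begin{proof}
Item (a) follows from Lemma~\ref{lem:apart}(b). Item (b) follows from Lemma~\ref{lem:apart}(c), since a failing attempt that closed the gate reopens it before returning.

In (c), no $a<y$ was waiting, by Lemma~\ref{lem:scan}. A waiting $a$ with $y<a<x$ is seen by the scan, by (a). Each process in $K\setminus\{y\}$ has answered a ping, and so has left its doorway.

For (d), suppose that nobody arrives. Then $y$ remains the smallest waiting process, and its flag stays 1. By (a), whenever $\fn{scan}(x)$ is compared with $K$, both are the set of waiting processes below $x$.
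\end{proof}

\begin{lemma}\label{lem:election}
An election can end only by a successful attempt. In a fair execution it does end, provided that some process is waiting or arrives.

Let $y$ make the successful attempt, and let $t$ be the time at which it closes the gate. Then its set $K$ consists of the processes waiting at $t$. At the end of the election no other process is in \fn{attempt} or \fn{answer}, and every $x\in K\setminus\{y\}$ has $\var{chair}=y$ and $\var{cnt}=0$.
\end{lemma}
\begin{proof}
Each process arrives at most once during the election. By Corollary~\ref{cor:live}(d), each process makes at most $n$ live attempts. So a given process is pinged at most $2n(n-1)$ times, and its counter stays below $2n^2$.

Suppose that the election lasts forever in a fair execution in which some process waits. Every attempt terminates, by downward induction on the process making it. Indeed, a pinged process is larger, so it does not stay in an attempt forever. It eventually reads its own flag and answers, and by Lemma~\ref{lem:apart}(b) nobody lowers the flag before the answer is seen. After the last arrival, only the smallest waiting process can start live attempts. Once all other live attempts are over, it passes its guard and succeeds, by Corollary~\ref{cor:live}(d). This is a contradiction.

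The last scan of $y$ starts after $t$, so Corollary~\ref{cor:live}(c) gives the claim on $K$. In particular, $y$ is the smallest waiting process throughout its second pass, and its flag is 1 then. By Corollary~\ref{cor:live}(a,b), each $x\in K\setminus\{y\}$ sets $\var{chair}=y$ and $\var{cnt}=0$ during that pass. It is not pinged again in the election, by Lemma~\ref{lem:apart}(b). Every guard that it completes in the rest of the election fails, by Lemma~\ref{lem:scan}. Processes outside $K$ arrive after $t$, are not pinged, and find the gate closed.
\end{proof}

We call the processes in $K$ the \emph{members} of the ensuing meeting, and the head $w$ of the queue its \emph{winner}.

\begin{lemma}\label{lem:meeting}
After an election, the chair receives the record of every member, and every member receives its position as its new rank. Then the winner, and no other process, enters the critical section. Its \unlock\ produces a quiet configuration. In a fair execution all of this takes place.
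\end{lemma}
\begin{proof}
No other attempt is in progress, and none can start while the gate is closed. Hence the gate stays closed until an \unlock. Meanwhile a non-member writes only when it arrives, and its flag then stays 1.

So the flags of members are written only in \fn{meet} and in response to its pings. A member $x\neq y$ starts with $\var{cnt}=0$ and reads $\GATE=1$ in each answer. It therefore starts the transfer after exactly $2n^2$ pings, with $\var{chair}=y$. Every further ping encloses exactly one iteration of its transfer loops, so all bits are delivered correctly.

After the last write of \fn{meet}, the winner is the only waiting process whose flag is 0, and the only one of rank 0. It reads its flag and returns. All counters and logs of members have been reset, so the configuration is quiet when the winner reopens the gate.
\end{proof}

Every execution is thus a sequence of \emph{rounds}, each made of an election, a meeting and one critical section.

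\subsection{The Order of Service}

What a process reads in its doorway may mislead it. A flag may be 0 because of a ping, or 1 because of an earlier passage, and the gate may be closed by an attempt that will fail. The logs let the chair correct for these effects.

\begin{lemma}\label{lem:order}
If $a$ and $x$ are members of a meeting and $a$ precedes $x$, then $a$ is before $x$ in the queue.
\end{lemma}
\begin{proof}
We use induction on the rounds. Let $e$ be the start of the present election, and $t^-$ the time at which the previous chair closed the gate. In the first round, take $t^-=e$. By Lemmas~\ref{lem:election} and~\ref{lem:meeting}, the old members are those that arrived before $t^-$. They keep their previous order, and no other member precedes them.

Every process that makes an attempt in the election is a member, so its log is included in $\Lambda$. Corollary~\ref{cor:live}(c) then gives two facts about a member $a$ and an index $x$ with $a<x\leq n$.
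\begin{enumerate}
\item[(1)] If $(a,x)\in\Lambda$, then $a$ arrived after $e$. If moreover $x<n$, then $a$ arrived after $x$, because $\FLAG[x]$ was read as 1 before the check that logged the pair.
\item[(2)] If $(a,x)\notin\Lambda$, then $a$ completed its doorway before every successful $\fn{check}(x)$ of the election. For $x<n$, this is before every ping of $x$ in the election. For $x=n$, it is before every closing of the gate in the election.
\end{enumerate}

We claim that a member $a$ that is not old is early exactly if its doorway read $\GATE$ before $e$. If it did, it read 1, since the gate is closed from $t^-$ to $e$. Also $(a,n)\notin\Lambda$, by (1). Conversely, by (2), the 1 read by an early process was not written in this election. It follows that no late process precedes an early one.

Now let $a<x$ be both early or both late. We need two implications.

\emph{If $a$ precedes $x$, then $a\lhd x$.} By (1), $(a,x)\notin\Lambda$. The doorway of $a$ read $\FLAG[x]$ after $t^-$ and before $x$ arrived. The flag is 0 throughout that interval, unless $x$ is the previous winner. In that case $x$ arrived after $e$, so $x$ is late, and so is $a$. Then $a$ read $\FLAG[x]$ after $e$, when it was again 0. In both cases $x\notin\var{seen}_a$.

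\emph{If $a\lhd x$, then $a$ arrived before $x$.} The present passage of $x$ took no part in the previous meeting. By (2), it was not pinged before $a$ completed its doorway. Since $a$ read $\FLAG[x]=0$, process $x$ had not yet arrived.

Finally, we show that each insertion keeps the list of a group consistent with precedence. Let $a$ be the inserted process, so that all listed processes are larger. If $a$ precedes a listed $x$, then $a\lhd x$, and $a$ is placed before $x$. Suppose instead that a listed $b$ precedes $a$. If $a$ goes to the end, it is after $b$. Otherwise it goes immediately before some $x$ with $a\lhd x$. This $x$ arrived after $a$, so $b$ precedes $x$. Hence $b$ is listed before $x$, and therefore before $a$.
\end{proof}

\begin{theorem}[Fairness with $n+1$ atomic bits]\label{thm:upper}
Algorithms~\ref{alg:main} and~\ref{alg:meet} form a memoryless {\MUTEX} protocol with $n+1$ atomic bits, whose \unlock\ is a single write. The protocol is FCFS and has bounded bypass with bound $n$.
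\end{theorem}
\begin{proof}
Mutual exclusion follows from Lemma~\ref{lem:meeting}. Let process $i$ arrive. By Lemmas~\ref{lem:election} and~\ref{lem:meeting}, some successful attempt closes the gate afterwards, and $i$ is a member of the first such meeting. Until then, only the winner of the preceding meeting can bypass it. Process $i$ receives a rank of at most $n-1$, which drops by one in each later round. So it enters after at most $1+(n-1)$ bypasses.

If $a$ precedes $x$ and is still waiting, then $a$ is a member of every meeting of which $x$ is a member. By Lemma~\ref{lem:order}, $x$ does not win such a meeting.
\end{proof}

\section{On the Necessity of the Extra Bit}\label{sec:lower}

We now show that $n$ bits are too few for starvation-freedom. As in \cite{BL93}, the main tool is to pause a process just before a write, and later use that write to erase the work of another. A process \emph{runs alone} if it performs passage after passage while the others take no steps.

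\begin{lemma}\label{lem:reserve}
Let $q$ be a process in a starvation-free protocol for at least two processes. There is a configuration $C$, reachable without steps of $q$ and with all processes idle, such that some bit is never written in any execution from $C$ without steps of $q$.
\end{lemma}
\begin{proof}
Any execution without $q$ can be extended until all processes are idle. So, if the lemma fails, any such execution can be extended, still without $q$, until a process is about to write any bit we choose.

Let $q$ invoke \lock, and repeat the following. If the next step of $q$ is a write, bring another process to the point of writing the same bit, let $q$ write, and let the other process overwrite. Otherwise, just let $q$ take its step. Then let every other process that is not idle take a step.

This execution is fair, so $q$ enters its critical section. At that point the memory and the other processes are as in an execution without $q$. So another process can be brought into its critical section too, a contradiction.
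\end{proof}

\begin{lemma}\label{lem:two}
No starvation-free protocol for two processes uses only two atomic bits.
\end{lemma}
\begin{proof}
Suppose that there is one, with processes $p,q$ and bits $A,B$. We write the memory as $AB$.

\medskip\noindent\emph{Step 1: the solo run of $p$.}
By Lemma~\ref{lem:reserve}, there is an idle configuration $C$ from which the run $\pi$ of $p$ alone never writes, say, $B$. Rename values so that the memory in $C$ is $00$. Along $\pi$, the memory at a critical section differs from the memory at every idle point, since otherwise $q$ could enter as well. So it is $10$ at all critical sections and $00$ at all idle points.

Call $p$ \emph{parked} when it is about to do the first write $A\gets1$ of a passage of $\pi$, and \emph{raised} just after this write. Take any reachable configuration with memory $00$ in which $p$ is in an idle state of $\pi$, and advance $p$ until it is parked. We call the result \emph{open}. Since $p$ still seems idle, $q$ running alone from an open configuration completes infinitely many passages. Every configuration of such a run satisfies:
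\begin{enumerate}
\item[(a)] if $B=0$, then $A=0$, and $q$ is neither in its critical section nor about to write $A$;
\item[(b)] if $B=1$, then $q$ is not idle.
\end{enumerate}

For (a), note that with $B=0$ the parked $p$ can follow $\pi$ into its critical section, leaving the memory at $10$. So $q$ is not in its own. If $A$ was already 1, or if $q$ is about to write $A$, then $q$ notices nothing and goes on to enter too.

For (b), suppose that $q$ is idle with $B=1$. Raise $p$, which gives the memory $11$. From there, $p$ running alone enters its critical section. But by (a), we get the same memory and the same state of $p$ by raising $p$ while $q$ is in its critical section. This violates mutual exclusion.

\medskip\noindent\emph{Step 2: symmetry.}
Apply Lemma~\ref{lem:reserve} to the protocol started in $C$, with the roles exchanged. After finitely many passages of $q$ alone, we reach an idle configuration $C'$ from which the run $\pi'$ of $q$ alone never writes one of the bits. By (a) and (b), the memory is $00$ at the idle points of $\pi'$, and $B=1$ at its critical sections. So $\pi'$ never writes $A$. Seen from $C'$, the two processes thus play symmetric roles, and Step~1 applies to both.

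\medskip\noindent\emph{Step 3: one process writes the bit of the other.}
Call a raised state of $p$ \emph{aggressive} if $p$, running alone from it with memory $11$, eventually writes $B$. Define this symmetrically for $q$.

Consider the run of $p$ from a raised state that is not aggressive. It can take place while $q$ is in a critical section of $\pi'$, so $p$ stays in its \lock\ forever. Suppose that $A=0$ at infinitely many points of this run. At each of them, we can let $q$ follow $\pi'$ to its next critical section. This is a fair execution in which $p$ starves. Hence $A=1$ from some point on.

Suppose that both processes have a raised state that is not aggressive. Park them, one after the other, just before these states, and raise both. Run $p$ until $A$ is permanently 1, then run $q$ until $B$ is permanently 1, and then alternate their steps. Neither ever enters, which is impossible. By symmetry, we may therefore assume that \emph{all} raised states of $p$ are aggressive.

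\medskip\noindent\emph{Step 4: a passage of $q$ that never ends.}
We build a fair execution in stages. Each stage starts with $B=1$, in a run of $q$ alone from an open configuration. For the first stage, park $p$ from $C'$ and run $q$ until $B=1$.

By (b), $q$ running alone writes $B\gets0$ before it becomes idle. Let $D$ be the configuration just before the first such write. By (a), its memory is $01$. Let $q$ do the write, and then raise $p$, so that the memory is $10$. Now run $q$ alone until it is idle, or about to write $A$, or about to write $B\gets1$. There are three cases.

\emph{Case 1: $q$ becomes idle.} We show that this is impossible. Go back to $D$, raise $p$, and run it alone until it is first about to write $B$. Let $\alpha$ be the value of $A$ at that moment. Process $q$, running alone, can now become idle with $A=\alpha$. For $\alpha=1$ this is the assumption of the case, and for $\alpha=0$ it follows from (a) and (b). Next let $p$ write $B$. As $q$ is idle, $p$ running alone enters its critical section. However, the same state of $p$ and the same memory arise if $p$ leaves the same parked state while $q$ stays in a critical section of $\pi'$. This violates mutual exclusion.

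\emph{Case 2: $q$ never stops.} Then the memory stays $10$. After each step of $q$, let $p$ follow $\pi$ to its next raised state. The execution is fair, and $q$ never becomes idle.

\emph{Case 3: $q$ stops before a write.} Let $p$ follow $\pi$ to its next parked state. The configuration is open, so by (a) the write is not to $A$. Let $q$ write $B\gets1$, and start the next stage.

If Case~2 never occurs, there are infinitely many stages. Both processes take steps in each of them, and $q$ is never idle. Either way, a \lock\ or \unlock\ of $q$ fails to terminate in a fair execution.
\end{proof}

\begin{theorem}[The exact cost with atomic bits]\label{thm:lower}
Every starvation-free {\MUTEX} protocol for $n\geq2$ processes uses at least $n+1$ atomic bits. Consequently, $n+1$ atomic bits are necessary and sufficient for each of starvation-freedom, intermittent bounded bypass, post-doorway bounded bypass, bounded bypass and FCFS.
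\end{theorem}
\begin{proof}
The case $n=2$ is Lemma~\ref{lem:two}. For $n>2$, take $C$ from Lemma~\ref{lem:reserve} as the initial configuration, drop $q$, and replace the unwritten bit by a constant. This gives a starvation-free protocol with one process and one bit fewer, and induction applies. All the listed properties imply starvation-freedom, and the protocol of Theorem~\ref{thm:upper} has all of them.
\end{proof}

The next consequence shows why a protocol of this size has to let processes write the same bits.

\begin{corollary}\label{cor:sw}
If each bit can be written by only one process, starvation-freedom for $n\geq2$ processes needs at least $2n-1$ bits.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:two}, any two processes together own at least three bits. So the two that own the fewest have at least three, and every other process has at least two.
\end{proof}

\section{The Cost with Safe Registers}\label{sec:safe}

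With \emph{safe} bits \cite{Lam86b,GGS}, operations take time. A read that overlaps a write may return either value, and overlapping writes may leave either value. Call a bit \emph{jammed} while a write to it is in progress. In building an execution, we may choose what each read of a jammed bit returns.

Throughout this section, we fix a memoryless protocol with a wait-free \unlock\ that satisfies mutual exclusion and intermittent bounded bypass on safe bits. Returning from \lock\ is a step of its own.

\begin{lemma}\label{lem:hide}
There are no two executions that end with the same jammed bits, the same values of the other bits and the same states of all processes but $p$, such that $p$ is idle in one and, in the other, is in its \lock, past the first instruction and not writing.
\end{lemma}
\begin{proof}
Finish the pending writes, each leaving the value it writes. Then let the other processes perform passages fairly forever, without overlapping operations. After the first execution this gives infinitely many critical sections, so it does after the second. A bounded number of writes cannot account for these bypasses of $p$.
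\end{proof}

Hence the first instruction of $p$ is a write. We call the bit it writes the \emph{flag} of $p$, and the value it writes 1. Lemma~\ref{lem:hide} also gives the following.
\begin{enumerate}
\item[(F1)] If $p$ is idle and its flag is not jammed, then the flag is 0.
\item[(F2)] If $p$ is idle or in its \unlock, then no other process is about to write its flag.
\end{enumerate}
For (F2), $p$ could finish its \unlock\ alone and do its first instruction, which the other write would erase. In particular, the $n$ flags are distinct. Let $m$ be the number of remaining, \emph{extra} bits. We assume $n\geq3m+3$ and derive a contradiction.

\subsection{Processes that Only Seem to Wait}

Let $E$ be the execution in which the processes, one after the other, perform one passage alone. Let $\mu$ be its final memory. We modify $E$ while building a set $J$ of extra bits, initially empty. Each process in turn is stopped in the middle of its last write to a bit outside the current $J$. If this bit is its flag, we call the process a \emph{ghost}. Otherwise it is an extra bit, by (F2), and we add it to $J$.

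All omitted writes go to jammed bits, so each process can read what it read in $E$. In the resulting configuration $\Gamma$, the bits of $J$ and the flags of the $n-|J|$ ghosts are jammed, and all other bits agree with $\mu$. Let $X$ be the set of extra bits outside $J$.

Every process $p$ has been stopped inside its \unlock. Otherwise, we could let $p$ continue into its critical section instead, leaving the unjammed bits as they are after its passage in $E$. An idle process could then enter too. Such a process is available: take a ghost other than $p$ and, if it comes before $p$, do not stop it.

\begin{lemma}\label{lem:clean}
There are a set $W$ of at least $n-m$ ghosts and an execution $\gamma$ from $\Gamma$, by ghosts outside $W$, after which any $x\in W$ can finish its \unlock\ alone while writing only jammed bits and its own flag.

In $\gamma$ and in this run of $x$, every read of an extra bit returns its value in $\mu$. Every read of the flag of a process in $W$ by another process returns 1.
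\end{lemma}
\begin{proof}
Let reads of jammed flags return 1, and reads of jammed extra bits return their value in $\mu$. Suppose that some ghost not yet resumed would, running alone, write an unjammed extra bit before finishing its \unlock. Resume it, and stop it in the middle of the first such write. Repeat this as long as possible.

Each repetition jams a new bit of $X$, so at least $n-|J|-|X|=n-m$ ghosts are never resumed. They form $W$. By (F2), none of these runs writes the flag of another process.
\end{proof}

\subsection{Rules and How to Play Them}

For each $U\subseteq W$ with $|U|\geq2$, fix an execution $\alpha_U$ that starts at the end of $E$. In it, all processes of $U$ do their first instruction and then run fairly, without overlapping operations. For $D\subseteq X$, the \emph{rule} of $(U,D)$ is the first step of $\alpha_U$ of one of the following kinds. The process $x\in U$ that takes this step is the \emph{owner} of the rule.
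\begin{itemize}
\item A \emph{jam rule} for $b$: $x$ writes a bit $b\in X\setminus D$.
\item A \emph{flag rule}: $x$ writes 0 to its own flag, or writes the flag of another process. By (F2), that process is in $U$.
\item An \emph{entry rule}: $x$ enters its critical section.
\end{itemize}
Such a step exists, by starvation-freedom.

We may turn any ghosts of $W$ into \emph{actors}. An actor is not stopped in $E$. Afterwards it invokes \lock\ again, and is stopped in the middle of its first write. Its flag is jammed just as in $\Gamma$, so no other process can tell the difference.

The rule of $(U,D)$ can be \emph{played} if
\begin{itemize}
\item its owner is an actor that has not yet played,
\item all earlier players are in $U$, and
\item all bits of $D$ are jammed.
\end{itemize}
The owner completes its first write and repeats its steps of $\alpha_U$ up to the rule. It can be given the same values to read. Indeed, the flags of players are 1, those of the other actors and ghosts are jammed, and the remaining flags are 0. The bits of $J\cup D$ are jammed, and every other extra bit is jammed or agrees with $\mu$.

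For a jam rule, we stop the owner in the middle of its write. For an entry rule, we leave it in its critical section. In both cases its flag is 1, and the unjammed extra bits still agree with $\mu$. A flag rule will only be played last.

The difficulty is to find rules that can be played in sequence. The owner of a rule depends on which bits were jammed before it, and it must not have been used to jam them. A fixed point resolves this circularity.

\begin{lemma}\label{lem:play}
For a suitable choice of actors, one of the following can be played:
\begin{enumerate}
\item[(a)] a sequence of rules that includes two entry rules; or
\item[(b)] a sequence of jam rules followed by a flag rule, in which $x$ writes the flag of $y$ (possibly $y=x$), where neither $x$ nor $y$ owns one of the jam rules.
\end{enumerate}
The actors can be taken to be just the owners of these rules.
\end{lemma}
\begin{proof}
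Let $L=|W|-1\geq2|X|+2$ and $c=2+1/(|X|+1)$, so that $c>2$ and $c|X|+1<L$. For $\theta\in[0,L]^{W\cup X}$ and $\tau\in[0,L)$, put
\[
U_\tau=\{x\in W\mid\theta_x\leq\tau\},\qquad D_\tau=\{b\in X\mid\theta_b\leq\tau\}.
\]
If $|U_\tau|\geq2$, we say that $\tau$ \emph{carries} the rule of $(U_\tau,D_\tau)$. Let $\lambda_x$ be the measure of the set of times that carry a rule owned by $x$. Let $\lambda_b$ be the measure of the set of times that carry a jam rule for $b$. Both depend continuously on $\theta$. By Brouwer's theorem, the map
\[
\theta_x\mapsto\theta_x+\lambda_x-1,\qquad\theta_b\mapsto\theta_b+c-\lambda_b,
\]
with each coordinate truncated to $[0,L]$, has a fixed point. Let $\theta$ be one.

If $\lambda_x>1$, then $\theta_x=L$, which forces $\lambda_x=0$. Likewise, $\lambda_b>c$ gives $\theta_b=0$ and $\lambda_b=0$. Therefore
\[
\lambda_x\leq1,\ \text{with equality if }\theta_x>0;\qquad
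\lambda_b\leq c,\ \text{with equality if }\theta_b<L.
\]
The times that carry a rule have measure $L$. This is clear if two processes have $\theta_x=0$, and otherwise $|W|-1$ processes have $\lambda_x=1$. Jam rules account for measure at most $c|X|$, so the other rules account for more than 1. Thus either some time $\tau$ carries a flag rule, in which $x$ writes the flag of $y$, or two times $\tau'<\tau$ carry entry rules with distinct owners $y$ and $x$.

Join each $b\in D_\tau$ to the owners of the jam rules for $b$ that are carried at some time. Such a $b$ has $\theta_b<L$, and hence $\lambda_b=c$. So a nonempty $S\subseteq D_\tau$ has at least $c|S|>2|S|$ neighbours. At least $2|S|-1\geq|S|$ of them differ from $x$ and $y$. By Hall's theorem, we can choose for each $b\in D_\tau$ a time $\tau_b$ carrying a jam rule for $b$, such that the owners are distinct and differ from $x$ and $y$. Since $b\notin D_{\tau_b}$, we have $\tau_b<\theta_b\leq\tau$.

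Play the rules carried at the times $\tau_b$, at $\tau'$ if it is present, and at $\tau$, in increasing order of time. Consider the rule at time $\sigma$. The earlier players lie in $U_\sigma$, because these sets increase. Every $b\in D_\sigma$ is already jammed, because $\tau_b<\theta_b\leq\sigma$. So the rule can be played.
\end{proof}

\begin{theorem}[A linear gap with safe bits]\label{thm:safe}
Let $n\geq2$. A memoryless {\MUTEX} protocol with a wait-free \unlock\ that satisfies intermittent bounded bypass on safe multi-writer bits uses at least $(4n-2)/3$ bits.
\end{theorem}
\begin{proof}
Suppose that $n\geq3m+3$, and apply Lemma~\ref{lem:play}. Case (a) violates mutual exclusion. In case (b) with $y\neq x$, process $y$ is still a ghost, and so is in its \unlock\ when $x$ is about to write its flag. This contradicts (F2).

In case (b) with $y=x$, we compare two executions. In the first, $x$ is an actor. Play the jam rules and then the flag rule, stopping $x$ in the middle of writing 0 to its flag. Run $\gamma$, and then complete that write. In the second, $x$ remains a ghost. Play the same jam rules, run $\gamma$, and let $x$ finish its \unlock\ as in Lemma~\ref{lem:clean}.

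The reads required by Lemma~\ref{lem:clean} are possible in both executions, since the flags of $W$ that are read by other processes are 1 or jammed, and each extra bit is jammed or agrees with $\mu$. The writes of $x$ in which the executions differ go to its flag or to bits that stay jammed. Its flag ends at 0 in both, by (F1). But $x$ is in its \lock\ in the first execution and idle in the second, contradicting Lemma~\ref{lem:hide}.

Hence $n\leq3m+2$, that is, $n+m\geq(4n-2)/3$.
\end{proof}

\section{Discussion and Conclusions}

The liveness hierarchy of \cite{GGS} is strict as a hierarchy of properties. Measured in atomic bits, it has only two levels: $n$ for deadlock-freedom, and $n+1$ for everything above it. The same $n+1$ bits also give FCFS. The bypass bound $n$ is within one of the best possible, since the last of $n$ processes that arrive together is bypassed $n-1$ times.

The analysis in \cite{GGS} shows that one particular protocol behaves differently on safe and on atomic registers. Theorems~\ref{thm:upper} and~\ref{thm:safe} show a difference in the problem itself. Among memoryless protocols with a wait-free \unlock, bounded bypass needs more safe bits than atomic ones for every $n\geq6$, and the gap grows linearly.

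Our protocol is designed to save shared space only. A passage without contention takes $O(n)$ operations, but a meeting can take $\Theta(n^3)$ pings, and a waiting process keeps $O(n^2)$ local bits. The proofs above are by hand, and the protocol has not been model checked. The framework of \cite{GLS} would suit such a check for small $n$.

The main question left open is the exact cost with safe bits. For intermittent bounded bypass, under the assumptions of Theorem~\ref{thm:safe}, it lies between $(4n-2)/3$ and $2n+\lceil\log_2n\rceil$. We do not know whether the lower bound survives an \unlock\ that may wait, or local memory kept between passages, or the weakening to starvation-freedom.

\begin{thebibliography}{99}
\bibitem{Ara13} A.~A. Aravind. Simple, space-efficient, and fairness improved FCFS mutual exclusion algorithms. \emph{J. Parallel Distrib. Comput.} 73(8), 2013.
\bibitem{BJLFP82} J.~E. Burns, P. Jackson, N.~A. Lynch, M.~J. Fischer and G.~L. Peterson. Data requirements for implementation of $N$-process mutual exclusion using a single shared variable. \emph{J. ACM} 29(1), 1982.
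\bibitem{BL93} J.~E. Burns and N.~A. Lynch. Bounds on shared memory for mutual exclusion. \emph{Inf. Comput.} 107(2), 1993.
\bibitem{CH79} A.~B. Cremers and T.~N. Hibbard. Arbitration and queueing under limited shared storage requirements. \emph{ICALP}, LNCS 71, 1979.
\bibitem{Dijk65} E.~W. Dijkstra. Solution of a problem in concurrent programming control. \emph{Commun. ACM} 8(9), 1965.
\bibitem{GGS} R. van Glabbeek, D. Gorla and M. Spronck. On the notions of bounded bypass, and how to make any deadlock-free MUTEX protocol satisfy one of them. arXiv:2606.19003, 2026.
\bibitem{GLS} R. van Glabbeek, B. Luttik and M. Spronck. Just verification of mutual exclusion algorithms with (non-)blocking and (non-)atomic registers. arXiv:2604.01269, 2026.
\bibitem{Lam74} L. Lamport. A new solution of Dijkstra's concurrent programming problem. \emph{Commun. ACM} 17(8), 1974.
\bibitem{Lam86} L. Lamport. The mutual exclusion problem, Part II: Statement and solutions. \emph{J. ACM} 33(2), 1986.
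\bibitem{Lam86b} L. Lamport. On interprocess communication, Part II: Algorithms. \emph{Distrib. Comput.} 1(2), 1986.
\bibitem{LH91} E.~A. Lycklama and V. Hadzilacos. A first-come-first-served mutual-exclusion algorithm with small communication variables. \emph{ACM Trans. Program. Lang. Syst.} 13(4), 1991.
\bibitem{Pet81} G.~L. Peterson. Myths about the mutual exclusion problem. \emph{Inf. Process. Lett.} 12(3), 1981.
\bibitem{Pet83} G.~L. Peterson. A new solution to Lamport's concurrent programming problem using small shared variables. \emph{ACM Trans. Program. Lang. Syst.} 5(1), 1983.
\bibitem{Szy88} B.~K. Szymanski. A simple solution to Lamport's concurrent programming problem with linear wait. \emph{Int. Conf. on Supercomputing}, 1988.
\bibitem{Tau11} G. Taubenfeld. Tight space bounds for $\ell$-exclusion. \emph{DISC}, 2011.
\end{thebibliography}

\end{document}
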